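# On the Convergence and Complexity of Collapsed Variational Bayes Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Collapsed variational Bayes (CVB) is a standard inference method for topic models. Its exact update is regarded as too expensive, so it is run with a Taylor approximation, most often the zero-order rule CVB0. The approximate rules do not ascend the variational objective, and what they guarantee has remained open. We prove that, from any initialization, the zero- and second-order rules bring the average fixed-point residual down to order $p/n$, where $p$ is the number of counts in the model and $n$ is the number of tokens. For CVB0 this floor is essentially optimal among efficient algorithms. Reaching residual $p^{1-\epsilon}/n$ is PPAD-hard, already for one document with known topics and any fixed Dirichlet parameter $\alpha\le 0.01$. The difficulty comes from the approximation alone. We give a monotone rule, with polylogarithmic overhead per update, that reaches any prescribed stationarity level for the exact objective.

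## 1 Introduction

When the Dirichlet parameters of a topic model are integrated out, the posterior of the assignments $z\in[K]^n$ of $n$ tokens takes the form

$$
\pi(z)=\frac1Z\prod_{i=1}^n\phi_{iz_i}\prod_{r=1}^p\Gamma\big(a_r+n_r(z)\big)^{\sigma_r},\qquad n_r(z)=\#\{i:r\in\mathcal R(i,z_i)\}.\tag{1}
$$

Here $\phi_{ik}\ge0$ are fixed weights, $a_r>0$ are prior parameters and $\sigma_r\in\{-1,1\}$. The set $\mathcal R(i,k)\subseteq[p]$ lists the counts that token $i$ increments when it is assigned to $k$. Latent Dirichlet allocation (LDA; Blei et al., 2003) is the main example.

CVB (Teh et al., 2007) fits a product distribution $q_\gamma=\gamma_1\otimes\dots\otimes\gamma_n$ to $\pi$ by maximizing the evidence lower bound

$$
F(\gamma)=\log Z-\mathrm{KL}(q_\gamma\|\pi).\tag{2}
$$

Coordinate ascent on $F$ needs the expected logarithm of a sum of up to $n$ Bernoulli variables. Teh et al. replace this expectation by its second-order expansion, a rule we call CVB2. Asuncion et al. (2009) keep only the zero-order term, and the resulting CVB0 is fast and accurate in experiments.

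Neither rule is coordinate ascent on $F$. Ishiguro et al. (2014, Section 6) note that no convergence guarantee is available and single out the analysis as an important open problem. Lumbreras et al. (2018) list the missing guarantee among the drawbacks of CVB0. We address the problem for all models of the form (1).

- We give global, non-asymptotic bounds for the unmodified CVB0 and CVB2 rules. Each bound is an $O(1/t)$ term plus a floor of order $p/n$. For CVB0 the constant in the floor depends only polylogarithmically on the priors.
- We show that lowering the CVB0 floor to $p^{1-\epsilon}/n$ is PPAD-hard. Unless PPAD is tractable, no damping, averaging or reordering achieves this in polynomial time.
- We remove the floor by tracking a few Laplace transforms of each count. The resulting rule ascends a computable objective that is arbitrarily close to $F$.

**Prior Work.** Sato and Nakagawa (2012) interpret CVB0 through local $\alpha$-divergence projections. Mukherjee and Blei (2008) compare the optimal values of the collapsed and uncollapsed bounds. Neither work bounds the iterates. Foulds et al. (2013) prove asymptotic convergence of a stochastic variant of CVB0. That variant does not remove the current token from the counts, which turns it into an online EM algorithm. Ishiguro et al. (2014, 2017) average the iterates. This forces successive outputs to approach each other, but does not bound their residual.

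The closest non-asymptotic result concerns the incremental EM method of Neal and Hinton (1998). Karimi et al. (2019) obtain an $O(n/\epsilon)$ iteration bound for it by charging the error of the refreshed surrogate to the progress of a monotone objective. We use their telescoping argument, together with the random stopping time of Ghadimi and Lan (2013). The additional work is to control the loss of monotonicity.

Sontag and Roy (2011) prove NP-hardness of exact inference tasks for a document with known topics. We use their setting, but our problem always has a solution. Our reduction starts from the Pure-Circuit problem of Deligkas et al. (2022).

## 2 Update Rules for Collapsed Variational Bayes

Each $\gamma_i$ is a probability vector on the support of $\phi_i$, which is assumed nonempty. Define

$$
\gamma_i[r]=\sum_{k:\,r\in\mathcal R(i,k)}\gamma_{ik},\qquad N_r=\sum_{i=1}^n\gamma_i[r].
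$$

Under $q_\gamma$, the count $r$ without token $i$ is a sum $S_{ir}$ of independent Bernoulli variables. Its mean is $s_{ir}=N_r-\gamma_i[r]$. All the rules below replace $\gamma_i$ by the probability vector

$$
T_i(\gamma)_k\ \propto\ \phi_{ik}\exp\Big(\sum_{r\in\mathcal R(i,k)}\sigma_r\ell_{ir}\Big),\tag{3}
$$

and they differ in the choice of $\ell_{ir}$:

$$
\begin{aligned}
&\text{(exact)}&&\ell_{ir}=\mathbb E\log(a_r+S_{ir}),\\
&\text{(CVB0)}&&\ell_{ir}=\log(a_r+s_{ir}),\\
&\text{(CVB2)}&&\ell_{ir}=\log(a_r+s_{ir})-\frac{\operatorname{Var}S_{ir}}{2(a_r+s_{ir})^2}.
\end{aligned}
$$

We write $T_i^\star$ for the exact update.

**CVB-L.** The new rule discretizes the identity $\log x=\int_0^\infty(e^{-\lambda}-e^{-\lambda x})\,d\lambda/\lambda$, a known device for computing expected logarithms (Merhav and Sason, 2020). For a mesh $h>0$ and an integer $J$, set $\lambda_j=e^{jh}$ and

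$$
g(x)=h\sum_{|j|\le J}\big(e^{-\lambda_j}-e^{-\lambda_jx}\big),\qquad \ell_{ir}=\mathbb E\,g(a_r+S_{ir}).\tag{4}
$$

The algorithm stores the statistics

$$
\Pi_{rj}=\prod_{i=1}^n\big(1-\gamma_i[r]+\gamma_i[r]e^{-\lambda_j}\big).\tag{5}
$$

Dividing $\Pi_{rj}$ by its $i$th factor gives $\mathbb Ee^{-\lambda_jS_{ir}}$, from which (4) is computed. After the update, the new factor is multiplied back in.

> **Algorithm 1: Collapsed variational methods.**
> 1. Input $\gamma^0$ and a number of updates $t_{\max}$.
> 2. For $t=0,\dots,t_{\max}-1$, choose a token $i_t$, replace $\gamma_{i_t}^t$ by $T_{i_t}(\gamma^t)$, and refresh the statistics.
> 3. Return $\gamma^\tau$, where $\tau$ is independent and uniform on $\{0,\dots,t_{\max}-1\}$.

In *random order*, the $i_t$ are independent and uniform. In *sweep order*, $t_{\max}$ is a multiple of $n$ and each successive block of $n$ indices is an arbitrary permutation of $[n]$.

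### 2.1 Example: Latent Dirichlet Allocation

Take $D$ documents, $V$ words and symmetric priors $\alpha,\beta$. Let token $i$ be an occurrence of word $w$ in document $d$. Assigning it to $k$ increments three counts, and CVB0 reads

$$
T_i(\gamma)_k\propto\frac{(\alpha+N_{dk}-\gamma_{ik})(\beta+N_{wk}-\gamma_{ik})}{V\beta+N_k-\gamma_{ik}}.
$$

This is (1) with $\phi\equiv1$ and $p=(D+V+1)K$.

A new document is processed with the topics held fixed. In this *known-topics model*, $\phi_{ik}$ is the probability of the $i$th word under topic $k$. There are $p=K$ counts, and CVB0 reads

$$
T_i(\gamma)_k\propto\phi_{ik}\,(\alpha+N_k-\gamma_{ik}).\tag{6}
$$

## 3 Global Convergence and Its Limits

We measure progress by two quantities:

$$
\mathrm{Res}(\gamma)=\frac1n\sum_{i=1}^n\mathrm{KL}\big(\gamma_i\|T_i(\gamma)\big),\qquad
\mathrm{Gap}(\gamma)=\frac1n\sum_{i=1}^n\mathrm{KL}\big(\gamma_i\|T^\star_i(\gamma)\big).
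$$

The residual vanishes exactly at the fixed points of the rule in use. The gap is the average increase of $F$ available from optimizing one token, so it vanishes exactly at the stationary points of $F$. Our only assumption fixes notation.

**H1.** Each $\mathcal R(i,k)$ has at most $m$ elements, and $0<a_{\min}\le a_r\le a_{\max}$ for all $r$.

Let $\Delta=\mathrm{KL}(q_{\gamma^0}\|\pi)$, so that $F(\gamma)-F(\gamma^0)\le\Delta$ for all $\gamma$. For LDA, $m=3$. Moreover $\pi(z)$ is at least the joint probability of $z$ and the words, which is a product of $2n$ Pólya urn probabilities. Hence, for every initialization,

$$
\Delta/n\le\log(K+n/\alpha)+\log(V+n/\beta).
$$

All proofs are in the appendices.

### 3.1 The Taylor Rules

The first lemma bounds the Taylor error for counts of every size. Set

$$
\Lambda_0=\max\{3,\,2\log(1+1/a_{\min})\},\qquad \Lambda_2=\max\{\Lambda_0,\ \tfrac12+\tfrac1{8a_{\min}}\},
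$$

and let $\Lambda$ denote $\Lambda_0$ for CVB0 and $\Lambda_2$ for CVB2.

**Lemma 1.** *Assume H1. For CVB0 and CVB2,*

$$
|\ell_{ir}-\mathbb E\log(a_r+S_{ir})|\le\frac{\Lambda}{1+s_{ir}}.
$$

*For CVB0, the difference inside the absolute value also lies in $[0,\log(1+1/a_r)]$.*

The error is large only at small counts. A small count holds little mass, so little mass can leave it. Mass that enters it makes it grow, which we record in the potential

$$
W(\gamma)=\sum_{r=1}^p\frac1{1+N_r}\in[0,p].
$$

**Lemma 2.** *Assume H1. Let $\gamma^+$ be obtained from $\gamma$ by updating token $i$, and set $O_i(\gamma)=\sum_r\gamma_i[r]/(1+s_{ir})^2$. For CVB0 and CVB2,*

$$
\mathrm{KL}(\gamma_i\|T_i(\gamma))\le2\{F(\gamma^+)-F(\gamma)\}+4m\Lambda^2\{W(\gamma)-W(\gamma^+)\}+6m\Lambda^2O_i(\gamma).\tag{7}
$$

*For CVB0, with $\kappa=\max_{i,k}\prod_{r\in\mathcal R(i,k):\,\sigma_r=-1}(1+1/a_r)$,*

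$$
\mathrm{KL}(\gamma_i\|T^\star_i(\gamma))\le F(\gamma^+)-F(\gamma)+\kappa m\Lambda^2\{W(\gamma)-W(\gamma^+)+O_i(\gamma)\}.\tag{8}
$$

For LDA, $\kappa=1+1/(V\beta)$. For known topics, $\kappa=1$. Only the term $O_i$ fails to telescope. Its average is governed by the number of counts of order one,

$$
p_{\rm eff}(\gamma)=\sum_{r=1}^p\min\{N_r,1/N_r\}\le p.
$$

**Theorem 1.** *Assume H1, and run Algorithm 1 from any $\gamma^0$.*

*(a) For CVB0 and CVB2 in random order,*

$$
\mathbb E\,\mathrm{Res}(\gamma^\tau)\le\frac{2\Delta+4m\Lambda^2p}{t_{\max}}+6m\Lambda^2\,\frac{\mathbb E\,p_{\rm eff}(\gamma^\tau)}n.
$$

*(b) For CVB0 in random order,*

$$
\mathbb E\,\mathrm{Gap}(\gamma^\tau)\le\frac{\Delta+\kappa m\Lambda^2p}{t_{\max}}+\kappa m\Lambda^2\,\frac{\mathbb E\,p_{\rm eff}(\gamma^\tau)}n.
$$

*(c) For CVB0 and CVB2 in sweep order,*

$$
\frac1{t_{\max}}\sum_{t<t_{\max}}\mathrm{KL}\big(\gamma^t_{i_t}\|\gamma^{t+1}_{i_t}\big)\le\frac{2\Delta+4m\Lambda^2p}{t_{\max}}+12m\Lambda^2\,\frac pn.
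$$

For LDA with fixed priors, $E$ epochs in random order therefore give an expected residual of order

$$
\frac{\log(nKV)}E+\frac{(D+V)K}n.
$$

The second term is the ratio of parameters to observations, the usual scale of statistical error. If all counts stay of order at least $n/p$, the floor in (a) and (b) improves to order $(p/n)^2$. Part (b) shows that CVB0 finds approximate stationary points of the exact objective (2). Part (c) controls the change per sweep, which is the quantity one can monitor in a run.

### 3.2 Hardness Below the Floor

CVB0 always has a fixed point, by Brouwer's theorem. One might hope that another iteration finds it efficiently. The next result rules this out unless PPAD is tractable.

**Theorem 2.** *Fix a rational $\alpha\in(0,1/100]$ and $\epsilon\in(0,1)$. Given a known-topics model with rational topic probabilities, it is PPAD-hard to find $\gamma$ whose residual under the CVB0 rule (6) satisfies*

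$$
\mathrm{Res}(\gamma)\le K^{1-\epsilon}/n.
$$

*For any fixed $c$, this remains true on instances with $n\ge K^c$.*

Since $p=K$ here, the exponent of $p$ in Theorem 1(a) cannot be improved by any efficient method, under the same proviso.

The reduction exploits an asymmetry created by the subtraction of $\gamma_{ik}$ in (6). A token that holds almost all the mass of a topic does not see its own mass. It therefore reacts strongly to a small contribution from a second token, while the second token barely notices the reaction. We use this asymmetry to build an amplifier, and from it logic gates. The size of a gate depends only on $\alpha$, but it is very large.

The theorem concerns known topics. In LDA with symmetric priors and learned topics, the uniform $\gamma$ is a trivial fixed point, so the same search problem cannot be hard there.

### 3.3 Removing the Floor

**Theorem 3.** *Assume H1. Let $\eta\in(0,1)$ and $B=\max\{e,1/a_{\min},a_{\max}+n\}$. Run CVB-L with*

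$$
h=\frac{2\pi^2}{3\log(1+8\eta^{-1}\log B)},\qquad J=\Big\lceil\frac{\log(4B/\eta)}h\Big\rceil=O\big(\log^2(B/\eta)\big).
$$

*(a) Each update takes $O(mKJ)$ arithmetic operations and exponentials. The statistics occupy $O(pJ)$ numbers.*

*(b) There is a function $F_g$, computable from $\gamma$ and (5), with $|F_g-F|\le mn\eta$, that no update decreases. In any order,*

$$
\sum_{t\ge0}\mathrm{KL}\big(\gamma^t_{i_t}\|\gamma^{t+1}_{i_t}\big)\le\Delta+2mn\eta.
$$

*(c) In random order, $\mathbb E\,\mathrm{Gap}(\gamma^\tau)\le\Delta/t_{\max}+m^2\eta^2/2$.*

**Comparing CVB0, CVB2 and CVB-L.** With $\eta=\sqrt\epsilon/m$, CVB-L reaches expected gap $\epsilon$ in $\lceil2\Delta/\epsilon\rceil$ updates, for every $\epsilon\in(0,1)$. By Theorem 1(b), CVB0 has the same order of iteration complexity as long as $\epsilon$ is above a multiple of $\kappa m\Lambda^2p/n$, up to one additional epoch. Below that scale the two problems separate. Stationary points of the exact objective can still be approximated at a cost polynomial in $1/\epsilon$, whereas approximating fixed points of its zero-order surrogate becomes PPAD-hard. For small priors, our bound on the floor grows as $\log^2(1/a_{\min})$ for CVB0 and as $a_{\min}^{-2}$ for CVB2. We do not claim that either dependence is sharp.

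## 4 Conclusion

The approximate collapsed updates reach a residual of order $p/n$ from any initialization. For CVB0, a polynomial improvement in the dependence on $p$ is PPAD-hard. Storing Laplace transforms of the counts restores monotonicity and removes the floor at polylogarithmic cost. We leave open the hardness of CVB2, and the extension to models in which one increment depends on several latent variables, such as relational and hidden Markov models.

## A Proof of Lemma 1

Drop the indices and write $S=\sum_jB_j$ with independent Bernoulli variables $B_j$. For any $a>0$,

$$
1=\mathbb E\frac{a+S}{a+S}=a\,\mathbb E\frac1{a+S}+\sum_j\mathbb E[B_j]\,\mathbb E\frac1{a+1+S-B_j}\ \ge\ (a+s)\,\mathbb E\frac1{a+1+S}.\tag{9}
$$

By Jensen's inequality and (9), $\mathbb E\log(a+1+S)\ge\log(a+s)$. Together with the concavity of the logarithm, this gives

$$
0\le\log(a+s)-\mathbb E\log(a+S)\le\mathbb E\log\Big(1+\frac1{a+S}\Big)\le\log(1+1/a).
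$$

For $a\ge a_{\min}$ and every integer $j\ge0$, we have $(2+j)\log(1+1/(a+j))\le\Lambda_0$. For $j=0$ this is the definition of $\Lambda_0$, and for $j\ge1$ the left side is at most $(2+j)/j\le3$. The error of CVB0 is thus at most $\Lambda_0\mathbb E[1/(2+S)]$. By (9) with $a=1$, this is at most $\Lambda_0/(1+s)$.

CVB2 subtracts a nonnegative correction from this nonnegative error. Since $\operatorname{Var}S\le s$,

$$
(1+s)\frac{\operatorname{Var}S}{2(a+s)^2}\le\frac{s+s^2}{2(a+s)^2}\le\frac1{8a}+\frac12.
$$

The difference of two nonnegative numbers is at most their maximum in absolute value. ∎

## B Proof of Lemma 2

Write $u=\gamma_i$, $v=T_i(\gamma)$, $v^\star=T_i^\star(\gamma)$, and

$$
e_k=\sum_{r\in\mathcal R(i,k)}\sigma_r\{\ell_{ir}-\mathbb E\log(a_r+S_{ir})\},
$$

so that $v^\star_k\propto v_k\exp(-e_k)$. Since $\Gamma(x+1)=x\Gamma(x)$, the function $F$ equals $-\mathrm{KL}(\gamma_i\|v^\star)$ plus a term that does not depend on $\gamma_i$. Therefore, for every rule of the form (3),

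$$
F(\gamma^+)-F(\gamma)=\mathrm{KL}(u\|v^\star)-\mathrm{KL}(v\|v^\star)=\mathrm{KL}(u\|v)-\langle v-u,e\rangle,\tag{10}
$$

$$
\mathrm{KL}(v\|v^\star)=\langle v,e\rangle+\log\sum_kv_k\exp(-e_k).\tag{11}
$$

Lemma 1 and the Cauchy–Schwarz inequality give $e_k^2\le m\Lambda^2\sum_{r\in\mathcal R(i,k)}(1+s_{ir})^{-2}$. Hence

$$
\sum_ku_ke_k^2\le m\Lambda^2O_i(\gamma),\qquad\sum_kv_ke_k^2\le m\Lambda^2\sum_r\frac{v[r]}{(1+s_{ir})^2}.\tag{12}
$$

For $s\ge0$ and $x,y\in[0,1]$,

$$
\frac1{1+s+x}-\frac1{1+s+y}=\frac y{(1+s)(1+s+y)}-\frac x{(1+s)(1+s+x)}\ge\frac{y/2-x}{(1+s)^2}.
$$

Apply this with $(s,x,y)=(s_{ir},u[r],v[r])$ and sum over $r$. With (12), we obtain

$$
\sum_kv_ke_k^2\le2m\Lambda^2\{O_i(\gamma)+W(\gamma)-W(\gamma^+)\}.\tag{13}
$$

To prove (7), factor $v_k-u_k=(\sqrt{v_k}-\sqrt{u_k})(\sqrt{v_k}+\sqrt{u_k})$. Young's inequality and $\|\sqrt u-\sqrt v\|_2^2\le\mathrm{KL}(u\|v)$ give

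$$
\langle v-u,e\rangle\le\tfrac12\mathrm{KL}(u\|v)+\sum_k(u_k+v_k)e_k^2.
$$

Substituting into (10) and using (12) and (13) yields (7).

For CVB0, the last claim of Lemma 1 gives $\exp(-e_k)\le\kappa$, and $\kappa\ge1$. By (11), the bound $\log x\le x-1$ and Taylor's formula,

$$
\mathrm{KL}(v\|v^\star)\le\sum_kv_k\{\exp(-e_k)-1+e_k\}\le\frac\kappa2\sum_kv_ke_k^2.
$$

Now (10) and (13) yield (8). ∎

## C Proof of Theorem 1

Sum (7) or (8) over $t<t_{\max}$. The increments of $F$ add up to at most $\Delta$, and the decrements of $W$ to at most $p$. It remains to bound the terms $O_{i_t}(\gamma^t)$.

*Random order.* Since $\gamma_i[r]\le\min\{1,N_r\}$, we have $1+s_{ir}\ge\max\{1,N_r\}$. Thus

$$
\mathbb E[O_{i_t}(\gamma^t)\mid\gamma^t]\le\frac1n\sum_r\frac{N_r}{\max\{1,N_r\}^2}=\frac{p_{\rm eff}(\gamma^t)}n.
$$

The conditional expectations of the left sides of (7) and (8) are $\mathrm{Res}(\gamma^t)$ and $\mathrm{Gap}(\gamma^t)$. Dividing by $t_{\max}$ proves (a) and (b).

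*Sweep order.* Fix a count $r$ and a sweep. Let $x_1,\dots,x_n$ be the values $\gamma_i[r]$ at the start of the sweep, listed in the order of visit, and let $b_j=\sum_{l>j}x_l$. At the $j$th update, the current token and all later tokens still hold these values, so $s_{ir}\ge b_j$. The contribution of $r$ to the sweep is therefore at most

$$
\sum_j\frac{x_j}{(1+b_j)^2}\le2\sum_j\Big(\frac1{1+b_j}-\frac1{1+b_{j-1}}\Big)\le2.
$$

Each sweep contributes at most $2p$, which proves (c). ∎

## D Proof of Theorem 2

Any nonnegative weights $\phi_{ik}$ can be realized by topic distributions. Give each token its own word, multiply all weights by a common small constant, and place the remaining mass of each topic on a word that does not occur. The constant cancels in (6). We therefore specify weights directly, and unspecified weights are zero. Every token has its own *home* topic, to which it gives weight $1$.

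### D.1 An Amplifier

A *unit* consists of one *output token* and a complete $24$-ary tree of tokens with levels $0,\dots,L$. The tree has $M=24^L$ leaves. The home of the output token is called the *pool*.

- Each internal tree token gives weight $\alpha^2$ to the home of each of its children.
- Each leaf gives weight $\alpha C/(M-1)$ to the pool.
- At most two tokens from outside the unit give weight to the home of the root. No other topic of the unit receives weight from outside.

Let $Y\in[0,2]$ be the total mass that the outside tokens place on the home of the root. Let $X$ be the total mass that the leaves place on the pool. Set $\rho=1/600$.

**Lemma 3.** *There are an integer $L$ and positive rationals $C$, $\theta\ge1$ and $\delta\le\rho/1000$, depending only on $\alpha$, with the following property. If $\|\gamma_i-T_i(\gamma)\|_1\le\delta$ for every tree token of a unit, then*

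$$
Y\ge\rho/4\ \Longrightarrow\ X>10^4\theta,\qquad Y\le\rho/16\ \Longrightarrow\ X<\theta.
$$

*Proof.* The updates of the tree tokens depend on the other tokens only through $Y$ and the mass $y\in[0,1]$ that the output token places on the pool. They are continuous, and the configurations that violate either implication form a compact set. It therefore suffices to prove the implications when all tree tokens are exactly at their updates, for arbitrary $Y$ and $y$. Compactness then supplies $\delta$.

We take $L\ge5$ odd and $C\in[1.3,1.8]$, with values fixed in Step 4. Put $b=24\alpha\le0.24$.

*Step 1: equations and ranges.* For a node $c$, let $\alpha\xi_c$ be the mass placed on its home by other tokens. Let $s_c$ be $\alpha$ plus its own mass on its home, so that $s_c\le1.01$. For an internal node $c$ with children $c'$, rule (6) gives

$$
z_c=1+\xi_c+\alpha\sum_{c'}s_{c'},\qquad \xi_{c'}=\frac{s_{c'}}{z_c},\qquad s_c=1+\alpha-\alpha\sum_{c'}\xi_{c'}.\tag{14}
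$$

For a leaf $c$ with mass $x_c$ on the pool, we have $s_c=1+\alpha-x_c$ and

$$
\frac{x_c}{1-x_c}=\frac C{M-1}\cdot\frac{\alpha+y+X-x_c}{1+\xi_c}.\tag{15}
$$

The home mass of an internal node is $(1+\xi_c)/z_c\ge1/1.2424>0.8$, so $s_c\ge0.8$ there. The right side of (15) is at most $2$, so $s_c\ge1/3$ at the leaves. Applying (14) three times gives

$$
\xi_c\le1.01\ \text{ on levels}\ge1,\qquad \xi_c\ge0.35\ \text{ on levels }2,\dots,L-1,\qquad\xi_c\le0.75\ \text{ on levels}\ge3.\tag{16}
$$

*Step 2: the solution is constant on each level.* Let $D_\ell$ be the largest difference between two values of $\xi$ on level $\ell$, and let $D=\max_\ell D_\ell$. By (15), the quantity

$$
\log\frac{x_c}{1-x_c}-\log(\alpha+y+X-x_c)+\log(1+\xi_c)
$$

is the same for all leaves. With $X$ held fixed, its derivative in $x_c$ is at least $4$ and its derivative in $\xi_c$ is at most $1$. Hence the values $s_c$ at two leaves differ by at most $D/4$. By (14), the same bound holds on every other level.

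Two nodes on level $\ell$ whose parents have normalizers $z,z'$ therefore have $\xi$-values that differ by at most

$$
\frac D4+\frac{1.01}{zz'}|z-z'|,\qquad\text{where}\quad|z-z'|\le D_{\ell-1}+0.06D.
$$

On level $1$ we have $z=z'$, so $D_1\le D/4$. It follows that $D_2\le0.57D$. For $\ell\ge3$, (16) gives $z,z'\ge1.35$, so $D_\ell\le(0.25+0.56\cdot1.06)D\le0.85D$. Thus $D=0$.

We may now index by levels. With $H(\xi,s)=s/(1+\xi+bs)$ and $x=X/M$, the equations become

$$
\xi_0=Y/\alpha,\qquad\xi_\ell=H(\xi_{\ell-1},s_\ell),\qquad s_\ell=1+\alpha-b\xi_{\ell+1}\ \ (\ell<L),\qquad s_L=1+\alpha-x,\tag{17}
$$

$$
1+\xi_L=C(1-x)+\frac{C(1-x)(\alpha+y)}{(M-1)x}.\tag{18}
$$

*Step 3: comparison with a reference solution.* Let $(\xi^*,s^*)$ solve (17) with $Y=\rho/8$ and $x=0$. To see that it exists, start from $(s_1,\dots,s_{L-1})\in[0.8,1+\alpha]^{L-1}$, compute the $\xi_\ell$ from the root downwards, and recompute the $s_\ell$. Since $bH<0.2$, this maps the cube into itself, and Brouwer's theorem applies. The reference solution does not depend on $C$. It satisfies (16), and also $\xi^*_L\ge0.35$.

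For $1\le\ell\le L$, direct subtraction gives

$$
\xi_\ell-\xi_\ell^*=-P_\ell(\xi_{\ell-1}-\xi^*_{\ell-1})+R_\ell(s_\ell-s^*_\ell),
$$

where

$$
P_\ell=\frac{s_\ell}{(1+\xi_{\ell-1}+bs_\ell)(1+\xi^*_{\ell-1}+bs_\ell)},\qquad
R_\ell=\frac{1+\xi^*_{\ell-1}}{(1+\xi^*_{\ell-1}+bs_\ell)(1+\xi^*_{\ell-1}+bs^*_\ell)}.
$$

Set $d_\ell=(-1)^\ell(\xi_\ell-\xi^*_\ell)$. Since $L$ is odd,

$$
d_\ell=P_\ell d_{\ell-1}+bR_\ell d_{\ell+1}\ \ (1\le\ell<L),\qquad d_L=P_Ld_{L-1}+R_Lx.
$$

Eliminating from the root gives $d_\ell=\mu_\ell d_0+\nu_\ell d_{\ell+1}$ for $\ell<L$, where $\mu_0=1$, $\nu_0=0$ and

$$
\mu_\ell=\frac{P_\ell\mu_{\ell-1}}{1-P_\ell\nu_{\ell-1}},\qquad\nu_\ell=\frac{bR_\ell}{1-P_\ell\nu_{\ell-1}}.
$$

We have $P_\ell\le1.01$ and $R_\ell\le1$, so by induction $0\le\nu_\ell\le0.24/0.495<1/2$. On the last level, (16) gives $P_L\le0.56$ and $R_L\le0.75$. Hence

$$
\xi_L^*-\xi_L=d_L=\mu d_0+\nu x,\qquad\mu\ge\prod_{\ell=1}^LP_\ell,\qquad0\le\nu\le\frac{0.75}{0.72}<C.\tag{19}
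$$

Next we bound the product. For $4\le\ell<L$,

$$
P_\ell\ge\frac{s_\ell}{(1.75+0.24s_\ell)^2}\ge\frac{0.8}{1.942^2}>0.21.
$$

Each of $P_2,P_3,P_L$ is at least $(1/3)/2.26^2$. Since $\xi_0\le2/\alpha$, the factor $P_1$ is bounded below in terms of $\alpha$ alone. Under either hypothesis of the lemma, $|d_0|\ge\rho/(16\alpha)$. There is thus a rational $c_0>0$, depending only on $\alpha$, such that with $\omega=c_0\,0.21^L$,

$$
Y\ge\rho/4\ \Longrightarrow\ \mu d_0\ge2\omega,\qquad Y\le\rho/16\ \Longrightarrow\ \mu d_0\le-2\omega.\tag{20}
$$

*Step 4: choice of constants.* Since $24\cdot0.21^2>1$, we can choose an odd $L\ge5$ with $\omega\le0.05$ and $M\omega^2>8\cdot10^4$. Choose a rational $C=1+\xi_L^*+\zeta$ with $|\zeta|\le\omega$. Then $C\in[1.3,1.8]$. Set $\theta=4/\omega$. Combining (18) and (19) gives

$$
\mu d_0+\zeta=(C-\nu)x-\frac{C(1-x)(\alpha+y)}{(M-1)x}.
$$

If $Y\ge\rho/4$, the left side is at least $\omega$ by (20). Then $x\ge\omega/2$, so $X\ge M\omega/2>10^4\theta$.

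If $Y\le\rho/16$, the left side is at most $-\omega$. Since $C>\nu$, we get $(M-1)x\le1.8\cdot1.01/\omega$, so $X<\theta$. ∎

### D.2 Gates

Consider a network of units in which each unit has one or two input units and is an input of at most two units. Each unit $v$ has a threshold $\theta_v\in\{\theta,100\theta\}$. If $u$ is an input of $v$, the output token of $u$ gives weight $\rho\theta_v$ to the home of the root of $v$.

**Lemma 4.** *Suppose that $\|\gamma_i-T_i(\gamma)\|_1\le\delta$ for every token of the network.*

1. *If some input $u$ of $v$ has $X_u\le\theta_v$, then $X_v>10^4\theta$.*
2. *If every input $u$ of $v$ has $X_u\ge100\theta_v$, then $X_v<\theta$.*

*Proof.* For any $\gamma$, the update of a root places mass at least $0.8$ on its home, as in Step 1. Its actual home mass is therefore at least $0.79$. For the output token of $u$, the factor $\alpha+N_k-\gamma_{ik}$ in (6) thus lies in $[0.79,3]$ at each root home that it feeds. At its own pool the factor equals $\alpha+X_u$.

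Suppose that $X_u\le\theta_v$. The normalizer of this token is at most $\alpha+\theta_v+6\rho\cdot100\theta\le3\theta_v$. Hence $Y_v\ge0.79\rho/3-\delta\ge\rho/4$.

Suppose instead that $X_u\ge100\theta_v$ for every input. The update of each input token then places at most $0.03\rho$ on the root home of $v$. Hence $Y_v\le0.06\rho+2\delta\le\rho/16$.

Lemma 3 gives both claims. ∎

### D.3 The Reduction

An instance of Pure-Circuit consists of variables and gates, with each variable the output of exactly one gate. A solution assigns values in $\{0,1,\bot\}$ subject to the following rules.

- **NOR** has two inputs and one output. If some input is $1$, the output is $0$. If both inputs are $0$, the output is $1$.
- **PURIFY** has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

Finding a solution is PPAD-complete (Deligkas et al., 2022). We may assume that each variable is an input of at most one gate. Otherwise we distribute it through a tree of PURIFY gates, which preserves the values $0$ and $1$.

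Create one unit with threshold $\theta$ for each variable. Give a unit the value $1$ if $X\le\theta$, the value $0$ if $X\ge10^4\theta$, and the value $\bot$ otherwise. Assume for the moment that the hypothesis of Lemma 4 holds.

For a NOR gate, connect the two input units to the output unit. Lemma 4 gives the NOR rule. It also shows that a unit with a single input, and either threshold, negates an input in $\{0,1\}$.

For a PURIFY gate with input $u$ and outputs $v,w$, add two units $v',w'$ with input $u$ and thresholds $\theta$ and $100\theta$ respectively. Make $v'$ the input of $v$, and $w'$ the input of $w$. If $u$ has a value in $\{0,1\}$, double negation copies it to both outputs. In every case one of two things holds. Either $X_u\ge100\theta$ and $v'$ has value $1$, or $X_u\le100\theta$ and $w'$ has value $0$. So at least one of $v,w$ has a value in $\{0,1\}$.

Thus every $\gamma$ satisfying the hypothesis of Lemma 4 yields a solution of the circuit. The network has $K_0$ topics, where $K_0$ is linear in the size of the circuit.

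Now take $Q=\lceil4K_0/\delta^2\rceil^{\lceil1/\epsilon\rceil}$ copies of the network on disjoint sets of topics. Add one further topic, so that $K=QK_0+1$. Add tokens supported on that topic alone until $n\ge K^c$. The instance has polynomial size, and the copies do not interact in (6).

If $\mathrm{Res}(\gamma)\le K^{1-\epsilon}/n$, then in some copy the sum of $\mathrm{KL}(\gamma_i\|T_i(\gamma))$ is at most

$$
K^{1-\epsilon}/Q\le2K_0Q^{-\epsilon}\le\delta^2/2.
$$

By Pinsker's inequality, this copy satisfies the hypothesis of Lemma 4. Decoding every copy and checking the gates finds a solution of the circuit in polynomial time. ∎

## E Proof of Theorem 3

We first show that $|g(x)-\log x|\le\eta$ for $x\in[1/B,B]$. We use the following result (Trefethen and Weideman, 2014, Theorem 5.1). Let $f$ be analytic in the strip $|\operatorname{Im}u|<w$ and tend to zero uniformly at infinity there. Suppose that $\int|f(u+\mathrm iy)|\,du\le A$ for all $|y|<w$. Then

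$$
\Big|h\sum_{j\in\mathbb Z}f(jh)-\int_{\mathbb R}f\Big|\le\frac{2A}{e^{2\pi w/h}-1}.
$$

Take

$$
f(u)=\exp(-e^u)-\exp(-xe^u)=\int_1^xe^u\exp(-\xi e^u)\,d\xi,
$$

whose integral over $\mathbb R$ is $\log x$. For $|y|<\pi/3$ we have $\operatorname{Re}e^{u+\mathrm iy}\ge e^u/2$. The hypotheses therefore hold with $w=\pi/3$ and $A=2\log B$. For the stated $h$, the error of the infinite sum is at most $\eta/2$.

On the real line, $|f(u)|\le Be^u$ and $|f(u)|\le\exp(-e^u/B)\le Be^{-u}$. The terms with $|j|>J$ thus contribute at most $2Be^{-Jh}\le\eta/2$. This proves the approximation bound. Every value of $a_r+S_{ir}$ lies in $[1/B,B]$.

*(a)* An update involves at most $mK$ counts, and each count has $2J+1$ statistics.

*(b)* Expand $F(\gamma)=\mathbb E_{q_\gamma}\log(Z\pi(z))-\mathbb E_{q_\gamma}\log q_\gamma(z)$. Define $F_g$ by replacing each $\log\Gamma(a_r+n_r)$ in this expression with

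$$
\log\Gamma(a_r)+\sum_{l<n_r}g(a_r+l).
$$

Since $\sum_rn_r\le mn$, we have $|F_g-F|\le mn\eta$. Moreover,

$$
\mathbb E\sum_{l<n_r}e^{-\lambda_j(a_r+l)}=e^{-\lambda_ja_r}\,\frac{1-\Pi_{rj}}{1-e^{-\lambda_j}},
$$

so $F_g$ is computable from $\gamma$ and (5). As a function of $\gamma_i$, it equals $-\mathrm{KL}(\gamma_i\|T_i(\gamma))$ plus a constant. Each update therefore increases $F_g$ by exactly $\mathrm{KL}(\gamma^t_{i_t}\|\gamma^{t+1}_{i_t})$, and the total increase is at most $\Delta+2mn\eta$.

*(c)* In the notation of Appendix B, $|e_k|\le m\eta$. Hoeffding's lemma applied to (11) gives $\mathrm{KL}(v\|v^\star)\le m^2\eta^2/2$. By (10),

$$
\mathrm{KL}\big(\gamma^t_{i_t}\|T^\star_{i_t}(\gamma^t)\big)\le F(\gamma^{t+1})-F(\gamma^t)+m^2\eta^2/2.
$$

Taking expectations and averaging over $t<t_{\max}$ proves the claim. ∎
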